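# Fat shattering dimension, type and learnability: an elementary approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelson showed that the fat shattering dimension of the dual unit ball of an infinite dimensional Banach space is governed by the type of the space. The published proofs of the lower bound invoke the Maurey–Pisier theorem. We give a short, self-contained proof of the whole result, with no loss in the constants. The shattered points are obtained by splitting a Rademacher sum into random blocks, and only means and variances are needed. We also prove the main application directly: the unit ball of a Hilbert space with a bounded reproducing kernel is learnable by solving linear equations.

&nbsp;

This paper concerns the following question: how many points in the unit ball of a Banach space $X$ can be separated in every possible way, with a gap $\varepsilon$, by functionals of norm at most one? The central theorem of Mendelson's paper [11, Theorem 1.5] answers it in terms of the *type* of $X$. From that theorem and the theory of uniform Glivenko–Cantelli classes, Mendelson deduces that the unit ball of a Hilbert space with a bounded reproducing kernel is learnable [11, Theorem 2.4].

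The upper bound in the theorem is easy, and the difficulty lies in producing many shattered points. This is done in [11], and again in [12], by quoting the Maurey–Pisier theorem [10]: if $p$ is the supremum of the types of an infinite dimensional space, then the space contains almost isometric copies of $\ell_p^n$ for all $n$. For $1<p<2$ that result rests on Krivine's theorem [8] or on Pisier's analysis of $p$-stable random vectors [14]. For $p=1$ it is Pisier's $\ell_1^n$ theorem [13], and for $p=2$ it is Dvoretzky's theorem. Recent work on margins [3] builds on the estimates of [11, 12].

We show that these embedding theorems are unnecessary. Take a Rademacher sum which is almost extremal for the type inequality, and distribute its terms at random among $n$ blocks. A functional which norms the sum does not depend on this distribution, so it takes almost the same value on every block. Changing the signs of the blocks preserves their joint law, and it follows that the blocks are shattered.

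The first section contains the proof of the theorem. In the second section we prove learnability directly, and in the third we compare the arguments with earlier ones.

We close the introduction with some notation. All spaces are real. The closed unit ball of $X$ is $B(X)$ and its dual is $X^*$. The $r_i$ are independent random signs, each uniform on $\{-1,1\}$. We write $\mathbb{E}_\mu$ for integration with respect to a probability measure $\mu$, and $t_+=\max\{t,0\}$.

## 1 Shattering and Type

**Definition 1.1** *A class $\mathcal F$ of functions on $\Omega$ $\varepsilon$–shatters $\omega_1,\dots,\omega_n$ if there is a level $a\in\mathbb R$ such that for each $s\in\{-1,1\}^n$, some $f\in\mathcal F$ satisfies*
$$s_j\big(f(\omega_j)-a\big)\ge\varepsilon/2,\qquad 1\le j\le n.$$
*The fat shattering dimension $VC_\varepsilon(\Omega,\mathcal F)$ is the supremum of all $n$ for which such points exist.*

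Shattered points are necessarily distinct. We abbreviate $VC_\varepsilon\big(B(X),B(X^*)\big)$ to $VC_\varepsilon(X)$.

**Definition 1.2** *For $1\le p\le2$, let $T_p(X)$ be the least $C\in[0,\infty]$ such that all finite sequences in $X$ satisfy*
$$\mathbb E\Big\|\sum_i r_ix_i\Big\|\le C\Big(\sum_i\|x_i\|^p\Big)^{1/p}.$$
*The space has type $p$ if $T_p(X)<\infty$, and $T(X)\in[1,2]$ is the supremum of such $p$.*

**Theorem 1.3** *Let $X$ be an infinite dimensional Banach space and put $p=T(X)$. If $p=1$, then $VC_\varepsilon(X)=\infty$ for all $0<\varepsilon<2$. If $p>1$ and $X$ has type $p'>1$, then for all $\varepsilon>0$,*
$$\Big(\frac2\varepsilon\Big)^{\frac p{p-1}}-1\le VC_\varepsilon(X)\le\Big(\frac{2T_{p'}(X)}{\varepsilon}\Big)^{\frac{p'}{p'-1}}.$$
*In particular, the dimension is finite at every scale if and only if $T(X)>1$.*

The link between shattering and type was found by Gurvits [6]. The upper bound in [11] is twice the one above, plus one. The sharper form, and the averaging argument by which we prove it, appear in the work of Mendelson and Schechtman [12]. Our contribution is the proof of the lower bound.

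We need three lemmas. The first is a standard variance estimate, proved by Yurinskii's method [16] (see also [1]).

**Lemma 1.4** *Let $Z_1,\dots,Z_N$ be independent random vectors in $X$, each taking finitely many values, and let $S=\sum_iZ_i$. Then $\operatorname{Var}\|S\|\le\sum_i\mathbb E\|Z_i\|^2$.*

**Proof:** The operators $D_i=\mathbb E(\,\cdot\,|Z_1,\dots,Z_i)-\mathbb E(\,\cdot\,|Z_1,\dots,Z_{i-1})$ are orthogonal projections in $L_2$ with mutually orthogonal ranges. By independence $D_i\|S-Z_i\|=0$. Hence
$$\operatorname{Var}\|S\|=\sum_i\mathbb E\Big(D_i\big(\|S\|-\|S-Z_i\|\big)\Big)^2\le\sum_i\mathbb E\|Z_i\|^2. \qquad\blacksquare$$

The second lemma is the main step.

**Lemma 1.5** *Let $1<q\le 2$ and suppose that $X$ does not have type $q$. Then $VC_\varepsilon(X)\ge n$ whenever $\varepsilon/2<n^{1/q-1}$.*

**Proof:** Put
$$\tau_N=\sup\Big\{\mathbb E\Big\|\sum_{i=1}^Nr_ix_i\Big\|\ :\ \sum_{i=1}^N\|x_i\|^q\le1\Big\}.$$
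These numbers are finite, and they increase to infinity by the assumption. Fix $N$ and choose $x_1,\dots,x_N$ with $\sum_i\|x_i\|^q\le1$, so that $S=\sum_ir_ix_i$ satisfies $\mathbb E\|S\|\ge\tau_N-1$. Since $q\le2$, we also have $\sum_i\|x_i\|^2\le1$.

Let $c_1,\dots,c_N$ be uniform on $\{1,\dots,n\}$, independent of each other and of the signs. Define the blocks
$$Y_j=\sum_{i=1}^N\mathbf 1_{\{c_i=j\}}\,r_ix_i,\qquad 1\le j\le n.$$
Conditioning on $(c_i)$ gives $\mathbb E\|Y_j\|\le\tau_N\,\mathbb E\big(\sum_{c_i=j}\|x_i\|^q\big)^{1/q}$. Thus, by Jensen's inequality and Lemma 1.4,
$$\mathbb E\|Y_j\|\le\frac{\tau_N}{n^{1/q}},\qquad \operatorname{Var}\|Y_j\|\le\frac1n. \tag{1.1}$$

Choose $\varphi\in B(X^*)$, as a function of the signs alone, with $\varphi(S)=\|S\|$. Given the signs,
$$\varphi(Y_j)=\sum_i\mathbf 1_{\{c_i=j\}}\,r_i\varphi(x_i)$$
is a sum of independent real variables, with mean $\|S\|/n$ and variance at most $\frac1n(1-\frac1n)$. By Lemma 1.4, the conditional mean $\|S\|/n$ has variance at most $1/n^2$. Therefore
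$$\mathbb E\,\varphi(Y_j)\ge\frac{\tau_N-1}{n},\qquad \operatorname{Var}\varphi(Y_j)\le\frac1n. \tag{1.2}$$

Set
$$t=2^{n+1},\qquad \alpha=\frac{\tau_N-1}n-t,\qquad \beta=\frac{\tau_N}{n^{1/q}}+t.$$
Call $(y_1,\dots,y_n)\in X^n$ *good* if $\max_j\|y_j\|\le\beta$ and some $x^*\in B(X^*)$ satisfies $\min_jx^*(y_j)\ge\alpha$. By (1.1), (1.2) and Chebyshev's inequality, $(Y_1,\dots,Y_n)$ fails to be good with probability at most $2/t^2<2^{-n}$.

For each $s\in\{-1,1\}^n$, the tuple $(s_1Y_1,\dots,s_nY_n)$ has the same law as $(Y_1,\dots,Y_n)$, as one sees by replacing $r_i$ with $s_{c_i}r_i$. Hence there is an outcome for which all $2^n$ of these tuples are good. For this outcome the points $Y_j/\beta$ lie in $B(X)$, and for each $s$ there is $x_s^*\in B(X^*)$ with
$$s_j\,x_s^*(Y_j/\beta)\ge\alpha/\beta,\qquad 1\le j\le n.$$
As $N\to\infty$ we have $\alpha/\beta\to n^{1/q-1}>\varepsilon/2$. So for large $N$ these points are $\varepsilon$–shattered at level $0$. ■

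The third lemma covers the endpoint $T(X)=2$. Its proof is the volume comparison of Dvoretzky and Rogers [5].

**Lemma 1.6** *If $X$ is infinite dimensional, then $VC_\varepsilon(X)\ge n$ whenever $\varepsilon/2<n^{-1/2}$.*

**Proof:** Take a subspace $F$ of dimension $N>n$. By compactness, there is an ellipsoid of least volume among those centered at $0$ which contain $B(F)$. It is the unit ball of a Euclidean norm $|\cdot|\le\|\cdot\|$ on $F$.

Let $Q$ be an orthogonal projection of rank $k\ge N-n$, and put $\rho=\max_{x\in B(F)}|Qx|$. The ellipsoid $\{x:|x|^2+|Qx|^2\le1+\rho^2\}$ also contains $B(F)$. Comparing volumes gives $(1+\rho^2)^{N/2}2^{-k/2}\ge1$, and so
$$\rho\ge\theta:=\big(2^{1-n/N}-1\big)^{1/2}.$$
We may therefore choose $x_1,\dots,x_n\in B(F)$ in turn, each at Euclidean distance at least $\theta$ from the span of its predecessors. Their Gram–Schmidt orthonormalization $e_1,\dots,e_n$ satisfies $\langle x_j,e_j\rangle\ge\theta$, whence $|x_j-e_j|^2\le2-2\theta$.

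Given $s\in\{-1,1\}^n$, put $u=n^{-1/2}\sum_js_je_j$. Since $|u|=1$ and $|\cdot|\le\|\cdot\|$, the functional $\langle u,\cdot\rangle$ extends by the Hahn–Banach theorem to a member of $B(X^*)$. Moreover,
$$s_j\langle u,x_j\rangle\ge n^{-1/2}-\sqrt{2-2\theta}.$$
This exceeds $\varepsilon/2$ for large $N$, because $\theta\to1$. ■

**Proof of Theorem 1.3:** We have $VC_\varepsilon(X)\ge n$ whenever $\varepsilon/2<n^{1/p-1}$. For $p=2$ this is Lemma 1.6, and for $p<2$ it is Lemma 1.5 with $q>p$ close enough to $p$. If $p=1$ and $\varepsilon<2$, every $n$ qualifies. If $p>1$, every $n<(2/\varepsilon)^{p/(p-1)}$ qualifies, which gives the lower bound.

For the upper bound, let $x_1,\dots,x_n\in B(X)$ be $\varepsilon$–shattered at level $a$. Applying the functional associated with $s$ to $\sum_j s_jx_j$, we get
$$\Big\|\sum_js_jx_j\Big\|\ge\frac{n\varepsilon}2+a\sum_js_j.$$
Averaging over $s$ yields $n\varepsilon/2\le T_{p'}(X)\,n^{1/p'}$, which is the required estimate. ■

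## 2 Reproducing Kernels and Learning by Interpolation

Let $X$ be a Hilbert space of Borel functions on a compact set $\Omega\subset\mathbb R^d$, whose evaluation functionals have norm at most $M$. Thus $f(\omega)=\langle f,W_\omega\rangle$ with $\|W_\omega\|\le M$, and the kernel is $K(x,y)=\langle W_x,W_y\rangle$. As in [11], we work under the usual measurability convention for suprema over $B(X)$; Remark 1 below explains what is used.

Let $\omega_1,\omega_2,\dots$ be drawn independently from a Borel probability measure $\mu$. Given the values of $f\in B(X)$ at the first $n$ points, the learning rule of [11] returns
$$g_n=\sum_{i=1}^na_iW_{\omega_i},\qquad\text{where}\quad \sum_{i=1}^na_iK(\omega_i,\omega_j)=f(\omega_j),\quad 1\le j\le n.$$
These are the normal equations for the orthogonal projection of $f$ onto the span of $W_{\omega_1},\dots,W_{\omega_n}$. Hence $g_n$ is well defined, and both $g_n$ and $f-g_n$ belong to $B(X)$.

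**Theorem 2.1** *For every $\mu$, every $n$ and every $0<\varepsilon\le M^2$, outside an event of probability at most*
$$\frac{2M^2}{\varepsilon}\exp\Big(-\frac{n\varepsilon}{2M^2}\Big)$$
*we have $\mathbb E_\mu(f-g_m)^2<\varepsilon$ for all $f\in B(X)$ and all $m\ge n$. In particular, $B(X)$ is learnable.*

**Proof:** By Bessel's inequality, every finite orthonormal family $(h_i)$ satisfies $\sum_ih_i(\omega)^2\le M^2$. So on any closed subspace $V$, the quadratic form $\mathbb E_\mu h^2$ is given by a positive operator of trace at most $M^2$. Diagonalizing it, we obtain an orthonormal sequence $(u_k)$ in $V$ and numbers $\lambda_k>0$ such that
$$\mathbb E_\mu h^2=\sum_k\lambda_k\langle h,u_k\rangle^2\quad(h\in V),\qquad \sum_k\lambda_k\le M^2. \tag{2.1}$$
Put $\eta=\varepsilon/2$ and $\Phi(V)=\sum_k(\lambda_k-\eta)_+$. Let $V_n$ consist of the functions in $X$ which vanish at $\omega_1,\dots,\omega_n$, with $V_0=X$.

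Fix $\omega_1,\dots,\omega_n$ and take $(u_k),(\lambda_k)$ as in (2.1) for $V_n$. Let $(h_i)$ be the finitely many vectors in the corresponding sequence for $V_{n+1}$ whose eigenvalues exceed $\eta$. They lie in $V_n$ and are orthogonal to $W_{\omega_{n+1}}/M$, a vector of norm at most one. Using $\lambda_k\le\eta+(\lambda_k-\eta)_+$, and applying Bessel's inequality first to $h_i$ and then to $u_k$, we find
$$\begin{aligned}\Phi(V_{n+1})=\sum_i\big(\mathbb E_\mu h_i^2-\eta\big)&\le\sum_k(\lambda_k-\eta)_+\sum_i\langle h_i,u_k\rangle^2\\ &\le\sum_k(\lambda_k-\eta)_+\Big(1-\frac{u_k(\omega_{n+1})^2}{M^2}\Big).\end{aligned}$$
In every term which contributes, $\mathbb E_\mu u_k^2=\lambda_k>\eta$. So the integral of $\Phi(V_{n+1})$ over $\omega_{n+1}$ is at most $(1-\eta/M^2)\Phi(V_n)$. Since $\Phi(V_0)\le M^2$,
$$\mathbb E\,\Phi(V_n)\le M^2e^{-n\eta/M^2}.$$

By Markov's inequality, $\Phi(V_n)<\eta$ outside an event of the stated probability. In that case the largest eigenvalue for $V_n$ is less than $\varepsilon$, so $\mathbb E_\mu h^2<\varepsilon$ for all $h\in B(V_n)$. Finally, $f-g_m\in B(V_n)$ for all $f\in B(X)$ and $m\ge n$. ■

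**Corollary 2.2** *Accuracy $0<\varepsilon\le M^2$ and confidence $1-\delta$ are achieved as soon as*
$$n\ge\frac{2M^2}{\varepsilon}\log\frac{2M^2}{\varepsilon\delta}.$$
*For targets of norm at most $R$, the same holds with $MR$ in place of $M$.*

The second assertion follows by rescaling the norm. This contains Corollaries 2.5 and 2.6 of [11], where the sample complexity obtained is $O\big(\varepsilon^{-5}\log^2\frac1\varepsilon+\varepsilon^{-2}\log\frac1\delta\big)$.

**Remark 1** *The proof needs only that $K$ is universally measurable. Since $\|W_x\pm W_y\|=\sup_{f\in B(X)}\big(f(x)\pm f(y)\big)$, this follows by polarization when $X$ is separable, and also under the Suslin condition mentioned in [11]. To see that it suffices, take $(u_k),(\lambda_k)$ from (2.1) for $V=X$, and let $Q_n$ be the orthogonal projection onto $V_n$. The eigenvalues for $V_n$ are the nonzero eigenvalues of the matrix $\big(\sqrt{\lambda_k\lambda_l}\,\langle Q_nu_k,u_l\rangle\big)_{k,l}$, and hence are limits of the eigenvalues of its finite sections. By the normal equations, the entries are Borel functions of the numbers $K(\omega_i,\omega_j)$ and $u_k(\omega_i)$. Thus $\Phi(V_n)$ is measurable.*

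## 3 Concluding Remarks

The earlier proofs of Theorem 1.3 first find a copy of $\ell_p^n$, which requires two-sided control of $\|\sum_ja_jy_j\|$ for all real coefficients. Shattering asks only for an upper bound on $n$ norms and for $2^n$ functionals, and symmetry reduces the latter to one functional. This is why we need no stable variables, spreading models, nets or exponential tail estimates, and why $T(X)=1$ needs no separate argument. Our proof does not recover the Maurey–Pisier theorem itself.

Lemma 1.5 has several precedents. Comparing type constants by grouping vectors into blocks goes back to Pisier [13], and concentration of the norm of a random sum is the basis of [14]. The closest argument we know is that of Areshidze and Ivanisvili [2, Theorem 2.3], who compare two notions of type for metric spaces. They also split the coordinates into balanced blocks, bound the fluctuations by a Poincaré inequality, and pay for all sign patterns at once. Their partition is deterministic, and they do not construct shattering functionals. The step which appears to be new is (1.2): for a random partition, the norming functional of the whole sum is large on all the blocks simultaneously.

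For Theorem 2.1 our claim is more modest. If only learnability is wanted, very short arguments are already known. One can compare the true and empirical covariance operators, as in the bias estimate of [4], which gives a slower rate. One can also replace $g_n$ by the average of $g_1,\dots,g_n$ and use a telescoping identity, as Liang and Recht do [9]. We do not claim to shorten those arguments. The order of the bound in Corollary 2.2 is known as well, through Bernstein's inequality for operators (see [15]). Spectral cutoffs such as $\Phi$ are used in [7] to study adaptively chosen nodes. The proof in Section 2 shows that Bessel's inequality can replace operator concentration in obtaining this rate for the original learning rule.
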